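# Minimax estimation of a high-dimensional semiparametric time series model with persistent and strong factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Xu and Liu estimate the rank-$r$ transition matrix of a $d$-dimensional meta-elliptical autoregression at the rate $\sqrt{rd/T}$. Their theorem needs a well-conditioned latent correlation matrix, mixing at a fixed speed and, under geometric mixing, $T\gtrsim d^3$ observations. We give a closed-form estimator, based on normal scores, that attains this rate for $T\gtrsim d$. We also remove the mixing assumption and the upper bound on the spectrum, and determine what they cost. The minimax rate of the squared standardized prediction error is $(rd+\tau\Lambda_r)/T$, with no logarithmic factor, where $\tau$ is the mixing time and $\Lambda_r$ is the sum of the $r$ largest latent eigenvalues. For a bounded spectrum this gives the squared Frobenius rate $r(d+\tau)/T$. The estimator does not use $r$, $\tau$ or $\Lambda_r$.

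**Keywords:** high-dimensional time series; transition matrix estimation; normal scores; mixing time; minimax lower bound.

## 1 Introduction

A vector autoregression (VAR) with a low-rank transition matrix describes a large panel whose predictable part is carried by a few factors. When the marginal distributions are unknown, it is natural to impose the autoregression after a monotone transformation of each coordinate. Han, Xu and Liu, cited below as HXL, studied the following model.

- **Meta-elliptical autoregression.** We observe $X_1,\dots,X_T\in\mathbb R^d$. For unknown strictly increasing functions $f=(f_1,\dots,f_d)$, the latent series $Z_t:=f(X_t)$ is stationary and elliptical, has correlation matrix $\Sigma$, and satisfies
$$Z_t=AZ_{t-1}+E_t,\qquad \operatorname{rank}(A)\le r. \tag{1.1}$$

Their main result, Theorem 3.4, gives a sign-based estimator with Frobenius error $O_P(\sqrt{rd/T})$. It assumes that the spectrum of $\Sigma$ is bounded above and below, that the mixing coefficients satisfy $\alpha(h)\le\exp(-\kappa_1h^{\gamma_1})$ with fixed constants, and that $T\gtrsim d^{1+2/\gamma_1}$. These conditions exclude factors that are strong or highly persistent. Moreover, $\gamma_1\le1$ unless $A$ is nilpotent, so the theorem typically asks for at least $d^3$ observations.

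We keep only the lower bound on the spectrum. Let $\tau$ be the first lag at which the largest canonical correlation of the latent series is at most $1/2$, and let $\Lambda_r$ be the sum of the $r$ largest eigenvalues of $\Sigma$. We measure error by the standardized prediction norm, which is equivalent to the Frobenius norm under the assumptions of HXL. Theorems 3.2 and 4.1 show that the minimax squared error is of order
$$\frac{rd+\tau\Lambda_r}{T}$$
throughout the range where consistent estimation is possible. This has three consequences.

1. Under the spectral and mixing assumptions of HXL, the rate $\sqrt{rd/T}$ holds for $T\gtrsim d$, with failure probability $O(e^{-d})$.
2. For a bounded spectrum, the Frobenius rate is $\sqrt{r(d+\tau)/T}$. Slow mixing is free until $\tau$ reaches $d$, and has an unavoidable cost afterwards.
3. For pervasive factors, where $\Lambda_r\asymp d$, the prediction rate is $\sqrt{d(r+\tau)/T}$.

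The proof splits the error of the normal scores into two matrices. The first is small in spectral norm, with a bound free of $\tau$. The second carries the effect of dependence and is small in Frobenius norm, so thresholding does not multiply it by $\sqrt r$.

### 1.1 Other related works

For directly observed linear systems, low-rank transition matrices were studied by Negahban and Wainwright (2011), Basu et al. (2019), Wang and Tsay (2023) and Zheng et al. (2026). Simchowitz et al. (2018) showed that least squares for such systems need not suffer from slow mixing. These results do not allow unknown marginal transformations. Fan et al. (2023) and Düker et al. (2023) treat latent Gaussian autoregressions with sparse transition matrices. We know of no earlier result for (1.1) with the optimal sample size or the sharp dependence on $\tau$ and $\Lambda_r$.

Normal scores are classical in copula estimation (Klaassen and Wellner, 1997; Chen and Fan, 2006). Our regression step combines canonical analysis (Izenman, 1975; Box and Tiao, 1977) with singular value thresholding (Koltchinskii et al., 2011).

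Two recent papers on independent data are closest to our analysis. Zhao (2026) treats the distance between a score column and its latent column as a Lipschitz function and applies Gaussian concentration. Karamikabir and Arashi (2026) split the score error into a part small in Frobenius norm and a part small in the fourth Schatten norm, assuming a bounded spectrum. We also use the Lipschitz property and a two-part split. The squared error of one column already has order $\log\log T$ for independent data (Bobkov and Ledoux, 2019; Berthet and Fort, 2020). Our decomposition avoids this factor while allowing dependence and an unbounded spectrum.

### 1.2 Notation

For matrices, $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|_p$ is the $\ell_p$ norm. The standard normal distribution function and density are $\Phi$ and $\phi$. The operator $\mathcal S_\lambda$ replaces each singular value $\sigma$ of a matrix by $(\sigma-\lambda)_+$. We write $\Lambda_k$ for the sum of the $k$ largest eigenvalues of $\Sigma$, so that $k\le\Lambda_k\le d$. Throughout, $1\le r\le d$ and $n:=T-1$. Unless stated otherwise, the positive constants $c,C$ depend only on the constant $\kappa$ of Section 3.

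### 1.3 Paper organization

Section 2 defines the model and the estimator. Sections 3 and 4 contain the upper and lower bounds, and Section 5 discusses their scope. The remaining proofs follow the references.

## 2 Model description and estimation procedure

### 2.1 Model description

As in HXL, Model (1.1) means the following.

**(P1)** The series $Z_t=f(X_t)$ is centered, $\operatorname{diag}(\Sigma)=I_d$, and $E_t$ is uncorrelated with the past. Thus $\operatorname{Cov}(Z_{t+h},Z_t)=A^h\Sigma$ for $h\ge0$.

**(P2)** For every $T$, the stacked vector $(Z_1^\top,\dots,Z_T^\top)^\top$ has an elliptical density.

No moments are needed if covariances are read as scatter matrices. Define
$$W:=\Sigma^{-1/2}A\Sigma^{1/2},\qquad \tau:=\min\{h\ge1:\|W^h\|_2\le1/2\}.$$
The number $\|W^h\|_2$ is the largest canonical correlation between $Z_t$ and $Z_{t+h}$. By (P2), $\|W\|_2<1$, so $\tau$ is finite. It may grow arbitrarily with $d$ and $T$.

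Our loss is $\|\widehat A-A\|_\Sigma$, where
$$\|M\|_\Sigma:=\|\Sigma^{-1/2}M\Sigma^{1/2}\|_{\mathsf F}.$$
We have $\|M\|_\Sigma^2=\mathbb E\|\Sigma^{-1/2}MZ_t\|_2^2$, so the squared loss is the excess standardized error of one-step prediction. If the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, then
$$\kappa^{-1}\|M\|_{\mathsf F}\le\|M\|_\Sigma\le\kappa\|M\|_{\mathsf F}. \tag{2.1}$$

### 2.2 Estimation procedure

Two elementary facts motivate the estimator.

**Lemma 2.1.** Under (P1) and (P2), the ranks of the observations within each coordinate have the same joint law as those of the stationary Gaussian VAR with parameters $(A,\Sigma)$.

**Lemma 2.2.** If $\operatorname{rank}(M)\le r$ and $\|M_1\|_2\le\lambda$, then for every $M_2$,
$$\|\mathcal S_\lambda(M+M_1+M_2)-M\|_{\mathsf F}\le2\sqrt{2r}\,\lambda+\|M_2\|_{\mathsf F}.$$

The procedure is as follows.

- **Step 1: Computing normal scores.** Put $q_i:=\Phi^{-1}((i-\frac12)/T)$. Set $\widehat Z_{tj}:=q_i$ when $X_{tj}$ is the $i$th smallest of $X_{1j},\dots,X_{Tj}$, and let
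$$\widehat\Sigma:=\frac1n\sum_{t=1}^n\widehat Z_t\widehat Z_t^\top,\qquad \widehat\Sigma_1:=\frac1n\sum_{t=1}^n\widehat Z_t\widehat Z_{t+1}^\top .$$
- **Step 2: Thresholding the whitened regression matrix.** Set
$$\widehat W:=\widehat\Sigma^{-1/2}\widehat\Sigma_1^\top\widehat\Sigma^{-1/2},\qquad \widehat A_\lambda:=\widehat\Sigma^{1/2}\mathcal S_\lambda(\widehat W)\widehat\Sigma^{-1/2}.$$
If $\widehat\Sigma$ is singular, set $\widehat A_\lambda:=0$.

The marginal medians, which the sign transformation of HXL uses, need not be known.

## 3 Properties of the proposed estimator

Fix $\kappa>1$. Our only assumption beyond the model is the following.

- **Assumption (A0).** $\lambda_{\min}(\Sigma)\ge1/\kappa$.

For comparison, HXL assume two conditions.

- **Assumption (A1).** The spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$.
- **Assumption (A2).** The strong mixing coefficients of $\{X_t\}$ satisfy $\alpha(h)\le\exp(-\kappa_1h^{\gamma_1})$ for fixed $\kappa_1,\gamma_1>0$.

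**Proposition 3.1.** Under (P1) and (P2), $\|W^h\|_2\le2\pi\alpha(h)$. Hence (A2) implies $\tau\le\lceil(\kappa_1^{-1}\log4\pi)^{1/\gamma_1}\rceil$, and it can hold with $\gamma_1>1$ only if $A$ is nilpotent.

Our main upper bound is the following.

**Theorem 3.2.** Assume Model (1.1) and (A0). There are constants $C_0,C_1,C_2$, depending only on $\kappa$, such that the following holds for every $u\ge1$. If
$$T\ge C_0\{d+\tau(\Lambda_r+u\Lambda_1)\}\qquad\text{and}\qquad\lambda\ge C_1\sqrt{\frac{d+u}T}, \tag{3.1}$$
then, with probability at least $1-C_2e^{-u}$,
$$\|\widehat A_\lambda-A\|_\Sigma\le C_2\Big\{\lambda\sqrt r+\sqrt{\frac{\tau(\Lambda_r+u\Lambda_1)}T}\Big\}.$$

Under (A1) we have $\Lambda_k\le\kappa k$. Together with (2.1) and Proposition 3.1, this gives the next result.

**Corollary 3.3.** Assume Model (1.1) and (A1), and take $\lambda=C_1\sqrt{(d+u)/T}$.

(i) If $T\ge C\{d+\tau(r+u)\}$, then, with probability at least $1-Ce^{-u}$,
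$$\|\widehat A_\lambda-A\|_{\mathsf F}^2\le C\,\frac{r(d+u)+\tau(r+u)}T .$$

(ii) Suppose also that (A2) holds, and take $u=d$. If $T\ge Cd$, then, with probability at least $1-Ce^{-d}$,
$$\|\widehat A_\lambda-A\|_{\mathsf F}\le C\sqrt{rd/T}.$$
Here $C$ also depends on $\kappa_1$ and $\gamma_1$.

Part (ii) replaces the requirement $T\gtrsim d^{1+2/\gamma_1}$ of HXL by $T\gtrsim d$. It also removes the term $d^2\exp(-2\sqrt{T/d})$ from their failure probability.

**Remark 3.4.** If $f$ is known, Step 2 can be applied to the $Z_t$ themselves. The proof of Theorem 3.2, with zero score error, then gives $\|\widehat A_\lambda-A\|_\Sigma\le C\lambda\sqrt r$ whenever $T\ge C\{d+\tau(r+u)\}$. The second term in Theorem 3.2 is therefore due to the unknown margins.

The main step is a comparison of the $T\times d$ matrices $\widehat Z$ and $Z$, whose rows are $\widehat Z_t^\top$ and $Z_t^\top$. Let $T_0$ be a sufficiently large absolute constant, and put
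$$g(x):=\frac3{\sqrt{T\phi(x)}},\qquad N:=d+\tau(\Lambda_r+u\Lambda_1).$$

**Proposition 3.5.** Assume Model (1.1) with a Gaussian latent series, and (A0). For $T\ge T_0$ and $u\ge1$, both of the following hold with probability at least $1-3e^{-u}$.

(i) $\widehat Z-Z=H+R$, where $|H_{tj}|\le g(\widehat Z_{tj})$ for all $t,j$, and $\|R\|_{\mathsf F}\le C\sqrt N$.

(ii) $\widehat Z-Z=H_1+R_1$, where $\|H_1\|_2\le C\sqrt{d+u+\log T}$ and $\|R_1\|_{\mathsf F}\le C\sqrt N$.

This rests on an estimate for the order statistics of a dependent Gaussian sample.

**Lemma 3.6.** Let $\{z_t\}$ be a stationary Gaussian sequence with standard normal margins and autocorrelation $\rho$. Suppose that
$$\theta:=1-\sum_{h\ge1}\log(1-|\rho(h)|)<\infty .$$
For $T\ge T_0$, the order statistics of $z_1,\dots,z_T$ satisfy
$$\mathbb E\sum_{i=1}^T\big(|z_{(i)}-q_i|-g(q_i)\big)_+^2\le C\theta,$$
where $C$ is an absolute constant.

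## 4 Minimax lower bound

Let $\bar\tau\ge1$ be an integer. Let $\mathcal P(r,\bar\tau,\Lambda)$ be the class of laws satisfying Model (1.1) and (A0), with $\tau\le\bar\tau$ and $\Lambda_r\le\Lambda$. Let $\mathcal P_1(r,\bar\tau)$ be the class satisfying Model (1.1) and (A1), with $\tau\le\bar\tau$.

**Theorem 4.1.** Let $d,T\ge2$ and $\min(2r,d)\le\Lambda\le d$. Then
$$\inf_{\widehat A}\sup_{\mathcal P(r,\bar\tau,\Lambda)}\mathbb P\Big(\|\widehat A-A\|_\Sigma^2\ge c\min\Big\{r,\frac{rd+\bar\tau\Lambda}T\Big\}\Big)\ge\frac14 ,$$
$$\inf_{\widehat A}\sup_{\mathcal P_1(r,\bar\tau)}\mathbb P\Big(\|\widehat A-A\|_{\mathsf F}^2\ge c\,r\min\Big\{1,\frac{d+\bar\tau}T\Big\}\Big)\ge\frac14 .$$
The infima are over all measurable functions of $X_1,\dots,X_T$.

The term $rd/T$ is due to HXL (their Theorem 4.1, for $rd/T\to0$). We include a short finite-sample proof of it. The term involving $\bar\tau$ is the new part.

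*Proof.* We apply Assouad's lemma, in the form of Lemma A2.3, to two Gaussian families.

**Step I: The term $rd/T$.** Let $\epsilon=c/\sqrt{\max(T,d)}$. For $\omega\in\{\pm1\}^{d\times r}$, obtain $A_\omega$ from the $d\times d$ matrix $(\epsilon\omega\mid0)$ by capping its singular values at $1/2$. Take $\Sigma=I_d$ and let $f$ be the identity. These laws have rank at most $r$, $\tau=1$ and $\Lambda_r=r$.

Their innovation covariances $I_d-A_\omega A_\omega^\top$ have spectra in $[3/4,1]$ and differ by at most $\|A_\omega-A_{\omega'}\|_{\mathsf F}$ in Frobenius norm. By the chain rule, the Kullback–Leibler divergence between two of the laws is at most $CT\|A_\omega-A_{\omega'}\|_{\mathsf F}^2$. Capping is a projection onto a convex set, so this is at most $CT\epsilon^2\le2/25$ for neighbors, once $c$ is small.

For uniform $\omega$ we have $\mathbb E\|\omega\|_2\le C\sqrt d$, so capping has no effect with probability at least $11/12$. Estimate $\omega$ by the signs of the corresponding entries of $\widehat A$. By Lemma A2.3, with probability at least $1/3-1/12$,
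$$\|\widehat A-A_\omega\|_{\mathsf F}^2\ge rd\epsilon^2/10\ge c\min\{r,rd/T\}.$$

**Step II: The term $\bar\tau\Lambda/T$.** We may assume $\bar\tau\ge8$, since otherwise $\bar\tau\Lambda\le8rd$. If $r\le d/2$, put $m=r$ and $k=\lfloor\Lambda/(2r)\rfloor$. Otherwise $\Lambda=d$, and we put $m=\lfloor d/2\rfloor$ and $k=1$. In both cases
$$r/3\le m\le r,\qquad 2mk\le d,\qquad mk\ge\Lambda/4 .$$

We first construct two laws on a block of $2k$ coordinates. Let $\ell=(1,\dots,1,2,\dots,2)^\top$ have $k$ entries of each kind, and let $v=\ell/\|\ell\|_2$. Put
$$\epsilon^2=c\min\{\bar\tau/T,1/k\},\qquad\beta_0=\min(1,\kappa-1)/8,\qquad\beta_1=(1+\epsilon)\beta_0,\qquad s_i=1+5k\beta_i .$$
With $\gamma=2/\bar\tau$, define $a_0,a_1\in[2^{-1/2},1)$ by
$$1-a_1^2=\gamma,\qquad 1-a_0^2=\gamma s_1/s_0 .$$

Under law $i\in\{0,1\}$, let $v^\top X_t$ be a stationary Gaussian AR(1) series with coefficient $a_i$ and variance $s_i$. Let the component of $X_t$ orthogonal to $v$ be independent standard Gaussian white noise. Then $X_t$ has covariance $I+\beta_i\ell\ell^\top$ and transition matrix $a_ivv^\top$. The latent series is obtained by dividing each coordinate by its standard deviation. Denote its parameters by $(A^{(i)},\Sigma^{(i)})$.

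The matrix $A^{(i)}$ has rank one, and the largest canonical correlation at lag $\bar\tau$ is $a_i^{\bar\tau}\le e^{-1}$. The eigenvalues of $\Sigma^{(i)}$ lie between $1/(1+4\beta_i)\ge1/\kappa$ and $2k$.

The two AR(1) series have the same innovation variance, and $|a_0-a_1|\le\gamma\epsilon$. The divergence between the two laws is therefore
$$D_{\mathsf{KL}}\big(N(0,s_0)\,\|\,N(0,s_1)\big)+\frac{n(a_0-a_1)^2}{2(1-a_0^2)}\le\epsilon^2(1+T\gamma)\le\frac2{25}$$
for small $c$. In Section A1.2 we show that every matrix $M$ satisfies
$$\|M-A^{(0)}\|_{\Sigma^{(0)}}+\|M-A^{(1)}\|_{\Sigma^{(1)}}\ge c\sqrt k\,\epsilon . \tag{4.1}$$

Now take $m$ independent blocks, with laws indexed by $\omega\in\{0,1\}^m$, and fill the other coordinates with independent standard white noise. These laws belong to $\mathcal P(r,\bar\tau,\Lambda)$, because $\Lambda_r\le\min(2kr,d)\le\Lambda$. Since $\Sigma$ is block diagonal, the squared loss is at least the sum of the squared losses on the diagonal blocks.

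Estimate each bit by the index of the smaller term in (4.1), with $M$ the corresponding block of $\widehat A$. Each wrong bit contributes at least $ck\epsilon^2$ to the squared loss. By Lemma A2.3, with probability at least $1/3$ the squared loss is at least
$$cmk\epsilon^2\ge c\min\{r,\bar\tau\Lambda/T\}.$$

The larger of the bounds from Steps I and II gives the first claim. For the second, take $\Lambda=\min(2r,d)$, so that $k=1$. Each $2\times2$ block then has largest eigenvalue at most $2-1/\kappa\le\kappa$. Both families satisfy (A1), and (2.1) applies. □

Truncating the loss at one gives a statement that holds for every sample size.

**Corollary 4.2.** Under the conditions of Theorem 4.1,
$$\inf_{\widehat A}\sup_{\mathcal P(r,\bar\tau,\Lambda)}\mathbb E\min\{1,\|\widehat A-A\|_\Sigma^2\}\asymp\min\Big\{1,\frac{rd+\bar\tau\Lambda}T\Big\},$$
$$\inf_{\widehat A}\sup_{\mathcal P_1(r,\bar\tau)}\mathbb E\min\{1,\|\widehat A-A\|_{\mathsf F}^2\}\asymp\min\Big\{1,\frac{r(d+\bar\tau)}T\Big\},$$
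with constants depending only on $\kappa$. The single estimator $\widehat A_\lambda$ with $\lambda=C_1\sqrt{2d/T}$ attains both rates for all $r,\bar\tau,\Lambda$.

In particular, uniformly consistent estimation in Frobenius norm over $\mathcal P_1(r,\bar\tau)$ is possible if and only if $r(d+\bar\tau)=o(T)$.

## 5 Discussions

The laws in Step II of the lower bound have linear $f_j$. Their only unknown marginal features are the scales fixed by $\operatorname{diag}(\Sigma)=I_d$. Unknown scales thus already cost $\tau\Lambda_r/T$, and Theorem 3.2 shows that arbitrary increasing transformations cost no more in order. We do not know whether this term can be avoided when $A$ is wanted only up to a rescaling of the coordinates.

Lemma 2.1 uses ellipticity of the whole path, which is property (P2) of HXL. Chains in which only consecutive pairs are elliptical are not covered. When $T\ll d+\bar\tau\Lambda$, we show that consistency is impossible, but we do not determine the untruncated risk. Finally, we have not optimized the dependence on $\kappa$, and we make no claim about the sign-based estimator at these smaller sample sizes.

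## References

Basu, S., Li, X., and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Transactions on Signal Processing*, 67:1207–1222.

Berthet, P. and Fort, J.-C. (2020). Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution. arXiv:2001.09817.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259).

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika*, 64:355–365.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *Journal of Econometrics*, 130:307–335.

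Düker, M.-C., Lund, R., and Pipiras, V. (2023). High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. arXiv:2301.00491.

Fan, Y., Han, F., and Park, H. (2023). Estimation and inference in a high-dimensional semiparametric Gaussian copula vector autoregressive model. *Journal of Econometrics*, 237(1).

Han, F., Xu, S., and Liu, H. Rate-optimal estimation of a high-dimensional semiparametric time series model. Manuscript.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5:248–264.

Karamikabir, H. and Arashi, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli*, 3:55–77.

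Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics*, 39:2302–2329.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28:1302–1338.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39:1069–1097.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24:1489–1501.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. In *Conference on Learning Theory*.

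Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *The Annals of Statistics*, 51:846–877.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

Zheng, F., Jedra, Y., and Proutière, A. (2026). Near-optimal rank adaptive inference of high dimensional matrices. In *AISTATS*. arXiv:2510.08117.

# Supplementary material

## A1 Proofs of main results

By Lemma 2.1, we take $\{Z_t\}$ to be Gaussian in all proofs of upper bounds. Put $Y_t:=\Sigma^{-1/2}Z_t$. Then $Y_t=WY_{t-1}+e_t$, where the $e_t\sim N(0,I_d-WW^\top)$ are independent. Let $Y:=Z\Sigma^{-1/2}$. For a matrix $M$ with $T$ rows, let $M_-$ and $M_+$ consist of its first and last $n$ rows.

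We use two lemmas on the latent series, proved in Section A2.3.

**Lemma A1.1.** The covariance matrices of $\operatorname{vec}(Y)$ and $\operatorname{vec}(Z)$ have spectral norms at most $4\tau$ and $4\tau\Lambda_1$, respectively. If $\theta_j$ is the quantity in Lemma 3.6 for the $j$th coordinate of $Z_t$, then $\sum_j\theta_j\le d+C\tau\Lambda_r$.

**Lemma A1.2.** Let $u\ge1$ and $T\ge N_0:=d+\tau(r+u)$. With probability at least $1-Ce^{-u}$:

(a) $\|Y^\top w\|_2\le C(T^{1/4}\|w\|_{4/3}+\sqrt{N_0}\|w\|_2)$ for all $w\in\mathbb R^T$, and $\|Y\|_2\le C\sqrt T$;

(b) $\|\sum_{t=2}^Te_tY_{t-1}^\top\|_2\le C\sqrt{T(d+u)}$;

(c) $\|Y_-^\top Y_--nI_d\|_2\le C\sqrt{TN_0}$.

### A1.1 Proof of Theorem 3.2

*Proof.* Take $C_0\ge T_0$, and note that $N_0\le N\le T$. We work on the events of Proposition 3.5 and Lemma A1.2. Put $\widehat Y:=\widehat Z\Sigma^{-1/2}$ and define the bilinear map
$$\mathcal B(M,M'):=(M_+-M_-W^\top)^\top M'_- .$$
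Its spectral norm is at most $2\|M\|_2\|M'\|_2$. The same bound holds for its Frobenius norm if either factor is measured in Frobenius norm. We have
$$\mathcal B(Y,Y)=\sum_{t=2}^Te_tY_{t-1}^\top,\qquad \Xi:=\frac1n\mathcal B(\widehat Y,\widehat Y)=\Sigma^{-1/2}(\widehat\Sigma_1^\top-A\widehat\Sigma)\Sigma^{-1/2}.$$

**Step I.** We show that
$$\Xi=\Xi_1+\Xi_2,\qquad\|\Xi_1\|_2\le C\sqrt{(d+u)/T},\qquad\|\Xi_2\|_{\mathsf F}\le C\sqrt{N/T}. \tag{A1.1}$$

Suppose first that $\log T\le d+u$. Proposition 3.5(ii) and (A0) give $\widehat Y=Y+H'+R'$, with $\|H'\|_2\le C\sqrt{d+u}$ and $\|R'\|_{\mathsf F}\le C\sqrt N$. Take $n\Xi_1=\mathcal B(Y+H',Y+H')$. Parts (a) and (b) of Lemma A1.2 give the required bound on $\Xi_1$. Each remaining term contains $R'$ and a matrix of spectral norm at most $C\sqrt T$. This gives the bound on $\Xi_2$.

Suppose next that $d+u<\log T$. Use Proposition 3.5(i), with $H'=H\Sigma^{-1/2}$ and $R'=R\Sigma^{-1/2}$, and take $n\Xi_1=\mathcal B(Y,Y)$. By (A2.4) below, each column of $H$ has $\ell_{4/3}$ norm at most $CT^{1/4}$ and $\ell_2$ norm at most $C\sqrt{\log T}$. Thus
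$$\|H'\|_{\mathsf F}\le C\log T,\qquad\|\mathcal B(H',H')\|_{\mathsf F}\le C\log^2T\le C\sqrt T .$$
For $a,b\in\{+,-\}$, each column of $Y_a^\top H_b$ equals $Y^\top w$, where $w$ is a column of $H_b$ padded with a zero. Lemma A1.2(a) gives
$$\|Y_a^\top H_b\|_{\mathsf F}\le C\sqrt d\,\big(\sqrt T+\sqrt{N\log T}\big)\le C\sqrt{NT},$$
because $d\le N$ and $d\log T\le\log^2T\le T$. This bounds $\mathcal B(Y,H')$ and $\mathcal B(H',Y)$. The terms containing $R'$ are handled as before, and (A1.1) follows.

**Step II.** In both cases $\|\widehat Y-Y\|_2\le C(\sqrt N+\log T)$. By Lemma A1.2, for large enough $C_0$,
$$\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_d\|_2\le C\frac{\sqrt N+\log T}{\sqrt T}\le\frac12 .$$
Hence $P:=\widehat\Sigma^{-1/2}\Sigma^{1/2}$ and its inverse have spectral norms at most $\sqrt2$. The matrix $\widetilde W:=\widehat\Sigma^{-1/2}A\widehat\Sigma^{1/2}$ has rank at most $r$, and
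$$\widehat W=\widetilde W+P\Xi P^\top,\qquad\Sigma^{-1/2}(\widehat A_\lambda-A)\Sigma^{1/2}=P^{-1}\{\mathcal S_\lambda(\widehat W)-\widetilde W\}P .$$
By Lemma 2.2, any decomposition $\Xi=\Xi_1+\Xi_2$ with $2\|\Xi_1\|_2\le\lambda$ yields
$$\|\widehat A_\lambda-A\|_\Sigma\le4\sqrt{2r}\,\lambda+4\|\Xi_2\|_{\mathsf F}. \tag{A1.2}$$
For large enough $C_1$ we may use (A1.1). The contribution of $d$ to $N$ is absorbed by $\lambda\sqrt r$, which proves the theorem. □

### A1.2 The remainder of the proof of Theorem 4.1

*Proof of (4.1).* The quantity $\|M\|_\Sigma^2=\operatorname{tr}(\Sigma^{-1}M\Sigma M^\top)$ is unchanged by $(M,\Sigma)\mapsto(DMD^{-1},D\Sigma D^\top)$. Apply this to both laws, with $D$ the diagonal matrix of standard deviations under law $0$. The parameters become
$$A^{(0)}=a_0vv^\top,\quad\Sigma^{(0)}=I+\beta_0\ell\ell^\top,\qquad A^{(1)}=a_1Bvv^\top B^{-1},\quad\Sigma^{(1)}=B^2+\beta_1B\ell\ell^\top B .$$
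Here $B$ is diagonal, with $k$ entries $b_1$ followed by $k$ entries $b_2$, and
$$b_j^{-2}=1+\epsilon\,\frac{j^2\beta_0}{1+j^2\beta_0},\qquad j=1,2 .$$
Thus $|b_j-1|\le\epsilon$ and $|b_1-b_2|\ge c\epsilon$. Put $x=B\ell$. Then $\|x-\ell\|_2\le\epsilon\sqrt{5k}\le1$.

It follows that both quadratic forms $y^\top\Sigma^{(i)}y$ are comparable to $\|y\|_2^2+(y^\top\ell)^2$. The two norms in (4.1) are therefore equivalent up to constants. By the triangle inequality, it suffices to bound $\|A^{(1)}-A^{(0)}\|_{\Sigma^{(0)}}$ from below.

Write $|y|_0:=\|(\Sigma^{(0)})^{-1/2}y\|_2$. Then $|x|_0\le\beta_0^{-1/2}+1$. The unit vector $w=(2,\dots,2,-1,\dots,-1)^\top/\sqrt{5k}$ is orthogonal to $\ell$, so $|y|_0\ge|w^\top y|$ for all $y$. Since $A^{(1)}x=a_1x$ and $w^\top A^{(0)}=0$,
$$\|A^{(1)}-A^{(0)}\|_{\Sigma^{(0)}}\ge\frac{|(A^{(1)}-A^{(0)})x|_0}{|x|_0}\ge c\,a_1|w^\top x|=c\,a_1\frac{2k|b_1-b_2|}{\sqrt{5k}}\ge c\sqrt k\,\epsilon .\qquad□$$

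### A1.3 Proof of Corollary 4.2

*Proof.* The lower bounds follow from Theorem 4.1. For the upper bounds, put $\eta=(rd+\tau\Lambda_r)/T$. We claim that, for every $u\ge1$,
$$\mathbb P\big(\min\{1,\|\widehat A_\lambda-A\|_\Sigma^2\}>Cu\eta\big)\le Ce^{-u}.$$
If the first condition in (3.1) fails, then $u\eta\ge1/(2C_0)$ and the claim is trivial. Otherwise Theorem 3.2 proves it for $u\le d$. For $u>d$, apply (A1.2) with $\Xi_1=0$ and $\Xi_2=\Xi$. By (A1.1),
$$\|\Xi\|_{\mathsf F}^2\le C\{d(d+u)+N\}/T\le Cu\eta .$$
This proves the claim. Integrating over $u$ gives the first upper bound. The second follows from (2.1) and $\Lambda_r\le\kappa r$. □

## A2 Proofs of the remaining results

### A2.1 Proof of Lemma 3.6

*Proof.* Let $F$ be the empirical distribution function of $z_1,\dots,z_T$, and put
$$\delta:=F-\Phi,\qquad\zeta:=T\delta^2/\phi,\qquad\nu:=\Phi(1-\Phi),\qquad L:=\sqrt{\log T}.$$
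Mills' inequality gives $\nu(x)/\phi(x)\le C/(1+|x|)$. Define the random sets
$$G:=\{x:|x|\le L,\ \zeta(x)\le1\},\qquad J:=[-2L,2L]\setminus G .$$
Let $I_i$ be the open interval with endpoints $q_i$ and $z_{(i)}$, and write $|\cdot|$ for Lebesgue measure. Since $|q_i|\le2L$,
$$|z_{(i)}-q_i|\le|I_i\cap G|+|I_i\cap J|+(|z_{(i)}|-2L)_+ . \tag{A2.1}$$
The last terms have expected sum of squares $T\,\mathbb E(|z_1|-2L)_+^2\le C$.

**Step I: The set $G$.** If $q_i<x<z_{(i)}$, then $F(x)\le(i-1)/T$. If $z_{(i)}<x<q_i$, then $F(x)\ge i/T$. In either case $\Phi(q_i)$ lies between $F(x)$ and $\Phi(x)$. So for $x\in I_i\cap G$,
$$|\Phi(q_i)-\Phi(x)|\le|\delta(x)|\le\eta\phi(x),\qquad\eta:=\{T\phi(x)\}^{-1/2}\le2T^{-1/4}.$$
For $T\ge T_0$, we have $\phi(y)/\phi(x)\in[1/2,2]$ whenever $|y-x|\le2\eta$. Hence $|q_i-x|\le2\eta\le g(q_i)$. As $I_i$ lies on one side of $q_i$, we obtain $|I_i\cap G|\le g(q_i)$.

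**Step II: The set $J$.** We show that
$$\sum_i|I_i\cap J|^2\le4\int_J\zeta . \tag{A2.2}$$
This is a localized form of the comparison between the quadratic Wasserstein distance and a negative Sobolev norm (Peyre, 2018; Bobkov and Ledoux, 2019).

A set of measure $l$ lying on one side of $q_i$ has $\int|x-q_i|\,dx\ge l^2/2$. Therefore
$$\sum_i|I_i\cap J|^2\le2\int_J\ \sum_{i:\,x\in I_i}|x-q_i|\,dx .$$
Fix $x$ and $i$ with $x\in I_i$. By the first observation in Step I, one half of the interval $((i-1)/T,i/T)$ lies between $F(x)$ and $\Phi(q_i)$. On that half, $|x-\Phi^{-1}(p)|\ge|x-q_i|$. These halves are disjoint and lie between $F(x)$ and $\Phi(x)$. With $\psi:=\phi\circ\Phi^{-1}$, it follows that
$$\sum_{i:\,x\in I_i}|x-q_i|\le2T\int_{\Phi(x)}^{F(x)}\{\Phi^{-1}(p)-x\}\,dp=2T\delta(x)^2\int_0^1\frac{1-s}{\psi(\Phi(x)+s\delta(x))}\,ds .$$
The function $\psi$ is concave and nonnegative on $[0,1]$, so the denominator is at least $(1-s)\phi(x)$. This proves (A2.2).

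**Step III: Moments of $\zeta$.** Since $\zeta>1$ on $J\cap[-L,L]$,
$$\mathbb E\int_J\zeta\le\int_{\{|x|\le\theta\}\cup\{L<|x|\le2L\}}\mathbb E\zeta+\int_{\theta<|x|\le L}\mathbb E\zeta^2 . \tag{A2.3}$$

Let $\mathrm{He}_m$ be the probabilists' Hermite polynomials. Mehler's formula gives
$$c_h(x):=\operatorname{Cov}(1\{z_0\le x\},1\{z_h\le x\})=\phi(x)^2\sum_{m\ge1}\frac{\rho(h)^m}{m!}\mathrm{He}_{m-1}(x)^2 .$$
Since $\int\mathrm{He}_{m-1}^2\phi=(m-1)!$, we get $\int|c_h|/\phi\le-\log(1-|\rho(h)|)$. Also $\mathbb E\zeta\le(\nu+2\sum_{h\ge1}|c_h|)/\phi$. The integral of $\nu/\phi$ over $L<|x|\le2L$ is bounded, so the first integral on the right of (A2.3) is at most $C\theta$.

The second integral vanishes unless $\theta<L$. The correlation matrix of $z_1,\dots,z_T$ has norm at most $1+2\sum_{h\ge1}|\rho(h)|\le p:=2\theta$. Apply Lemma A2.2 and the inequality $e^y\le1+y+y^2$, valid for $|y|\le1$. For $|s|\le1/p$ they give
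$$\mathbb Ee^{sT\delta(x)}\le\{1+s^2p^2\nu(x)\}^{T/p}\le e^{Tps^2\nu(x)} .$$
Take $s=\min\{1/p,(Tp\nu(x))^{-1/2}\}$ and use $y^4\le24\cosh y$. We obtain
$$\mathbb E\{T\delta(x)\}^4\le C\{\theta^4+T^2\theta^2\nu(x)^2\}.$$
For $|x|\le L$ we have $\{T\phi(x)\}^2\ge T/(2\pi)$, and so $\mathbb E\zeta(x)^2\le C(\theta^4/T+\theta^2/x^2)$. The second integral is therefore at most $C(L^5/T+\theta)\le C\theta$.

Combining Step I with (A2.1)–(A2.3) completes the proof. □

### A2.2 Proof of Proposition 3.5

*Proof.* Put $m_i=\min(i,T+1-i)$. The usual bounds on Mills' ratio give $T\phi(q_i)\asymp m_i(1+|q_i|)$ and $(1+|q_i|)^2\asymp\log(eT/m_i)$. Hence
$$\max_ig(q_i)\le C,\quad\sum_ig(q_i)^{4/3}\le CT^{1/3},\quad\sum_ig(q_i)^2\le C\log T,\quad\sum_i\frac{g(q_i)^2}{(1+|q_i|)^2}\le C, \tag{A2.4}$$
with absolute constants. The last bound uses $\sum_{m\le T}m^{-1}\log^{-3/2}(eT/m)\le C$. Recall that each column of $\widehat Z$ is a permutation of $(q_i)$.

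**Part (i).** Obtain $H_{tj}$ by truncating $\widehat Z_{tj}-Z_{tj}$ to $[-g(\widehat Z_{tj}),g(\widehat Z_{tj})]$, and let $R$ be the remainder. Then $\|R\|_{\mathsf F}$ is the distance from the matrix $Z$, with each column sorted, to a fixed box. Sorting is 1-Lipschitz, so $\|R\|_{\mathsf F}$ is a 1-Lipschitz function of $Z$. Lemmas 3.6 and A1.1 give $\mathbb E\|R\|_{\mathsf F}^2\le C(d+\tau\Lambda_r)$. By Lemma A2.1(i), with probability at least $1-e^{-u}$,
$$\|R\|_{\mathsf F}\le C\sqrt{d+\tau\Lambda_r}+\sqrt{8\tau\Lambda_1u}\le C\sqrt N .$$

**Part (ii).** Strong factors can make the rows of $Z$ long, so we compare the scores with the whitened entries $Y_{tj}$. Let $b$ be an absolute constant with $b\ge2+\max_ig(q_i)$, and define
$$Q(Z):=\sum_{t,j}g(|Z_{tj}|+b)^2\,1\{|Z_{tj}|>2\sqrt\kappa\,|Y_{tj}|\},\qquad Y=Z\Sigma^{-1/2}.$$
The correlation of $Z_{tj}$ and $Y_{tj}$ is $(\Sigma^{1/2})_{jj}\ge\kappa^{-1/2}$. Given $Z_{tj}=x$, the indicator therefore has mean at most $e^{-x^2/(8\kappa)}$. Thus
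$$\mathbb EQ(Z)\le9d\int e^{b|x|+b^2/2-x^2/(8\kappa)}\,dx=:Kd,$$
where $K$ depends only on $\kappa$.

The set $\{Q\le2Kd\}$ is closed, since $Q$ is lower semicontinuous, and it has probability at least $1/2$. By Lemma A2.1(i), with probability at least $1-e^{-u}$ there is a matrix $Z'$ with
$$Q(Z')\le2Kd,\qquad\|Z-Z'\|_{\mathsf F}^2\le8\tau\Lambda_1u .$$
Put $Y'=Z'\Sigma^{-1/2}$, so that $\|Y-Y'\|_{\mathsf F}^2\le CN$. Divide the entries $(t,j)$ into three classes.

1. One of $|R_{tj}|$, $|Z_{tj}-Z'_{tj}|$ and $|Y_{tj}-Y'_{tj}|$ exceeds $1$. There are at most $CN$ such entries, and $|H_{tj}|\le b$ on each. Outside this class, $|\widehat Z_{tj}|\le|Z'_{tj}|+b$.
2. The entry is not in the first class, and $|Z'_{tj}|>2\sqrt\kappa\,|Y'_{tj}|$. The sum of $H_{tj}^2$ over this class is at most $Q(Z')\le Cd$.
3. All other entries. On these, $1+|\widehat Z_{tj}|\le C(1+|Y_{tj}|)$.

Let $H_1$ be the restriction of $H$ to the third class, and put $R_1=R+H-H_1$. Then $\|R_1\|_{\mathsf F}\le C\sqrt N$. With $V_{tj}:=g(\widehat Z_{tj})/(1+|\widehat Z_{tj}|)$, we have $|(H_1)_{tj}|\le C(1+|Y_{tj}|)V_{tj}$. For a unit vector $v$, the Cauchy–Schwarz inequality and (A2.4) give
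$$\|H_1v\|_2^2\le C\sum_t(d+\|Y_t\|_2^2)\sum_jV_{tj}^2v_j^2\le C\max_t(d+\|Y_t\|_2^2).$$
Each $Y_t$ is standard Gaussian. By Lemma A2.1 and a union bound, the maximum is at most $C(d+u+\log T)$ with probability at least $1-e^{-u}$. □

### A2.3 Proofs of Lemmas A1.1 and A1.2

*Proof of Lemma A1.1.* We have $\|W^h\|_2\le2^{-\lfloor h/\tau\rfloor}$. The block Toeplitz covariance matrix of $Y$ thus has norm at most $\sum_{h\in\mathbb Z}\|W^{|h|}\|_2\le4\tau$. The bound for $Z$ follows.

The autocorrelation $\rho_j(h)$ of coordinate $j$ is the $j$th diagonal entry of $\Sigma^{1/2}W^h\Sigma^{1/2}$. Since $\Sigma_{jj}=1$, we have $|\rho_j(h)|\le\|W^h\|_2$. For $h\ge1$, take a singular value decomposition $W^h=UDV^\top$, where $U$ and $V$ have $r$ orthonormal columns. Ky Fan's maximum principle gives
$$\sum_j|\rho_j(h)|\le\|\Sigma^{1/2}W^h\Sigma^{1/2}\|_*\le\|\Sigma^{1/2}U\|_{\mathsf F}\|D\|_2\|\Sigma^{1/2}V\|_{\mathsf F}\le\Lambda_r2^{-\lfloor h/\tau\rfloor}.$$
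As $-\log(1-x)\le2x$ on $[0,1/2]$, the lags $h\ge\tau$ contribute at most $2\tau\Lambda_r$ to $\sum_j\theta_j$.

For $1\le h<\tau$, put $k=\lceil\tau/h\rceil\le2\tau/h$, and choose $s\in\{\pm1\}$ with $s\rho_j(h)=|\rho_j(h)|$. Since $|\rho_j(kh)|\le1/2$, telescoping in $L^2$ gives
$$1\le\mathbb E(Z_{kh,j}-s^kZ_{0j})^2\le k^2\,\mathbb E(Z_{hj}-sZ_{0j})^2=2k^2(1-|\rho_j(h)|).$$
Thus $1-|\rho_j(h)|\ge h^2/(8\tau^2)$. Now use $-\log(1-x)\le x\{1-\log(1-x)\}$. The lags $h<\tau$ contribute at most
$$\Lambda_r\sum_{1\le h<\tau}\{1+\log(8\tau^2/h^2)\}\le C\tau\Lambda_r .\qquad□$$

*Proof of Lemma A1.2.* We use standard net bounds (Vershynin, 2018, Chapter 4). The unit sphere of a $k$-dimensional space has a $1/4$-net of size at most $9^k$. Maximizing over such nets gives the norms of vectors, bilinear forms and symmetric quadratic forms within a factor of two. Let $\mathcal V$ be the range of $W$, so that $\dim\mathcal V\le r$.

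(a) For a unit vector $v$ we have $\mathbb E\|Yv\|_4^4=3T$. Hence $Yv$ lies in $\mathcal K:=\{x:\|x\|_4^4\le6T\}$ with probability at least $1/2$. Its covariance has norm at most $4\tau$. If $v\perp\mathcal V$, then $v^\top Y_t=v^\top e_t$ and the covariance is the identity.

Apply Lemma A2.1(i) with $s=3r+u$ on a net in $\mathcal V$, and with $s=3d+u$ on a net in $\mathcal V^\perp$. With probability at least $1-2e^{-u}$, every net point has $\operatorname{dist}(Yv,\mathcal K)\le C\sqrt{N_0}$. Hölder's inequality then bounds $\langle Yv,w\rangle$, which gives the first claim. The second follows from $\|w\|_{4/3}\le T^{1/4}\|w\|_2$.

(b) For unit vectors $v,w$, put $M=\sum_t(w^\top e_t)(v^\top Y_{t-1})$ and $S=\sum_t(v^\top Y_{t-1})^2$. Successive conditioning gives $\mathbb E\exp(sM-s^2S/2)\le1$ for all real $s$. Hence
$$\mathbb P(|M|>x,\ S\le CT)\le2e^{-x^2/(2CT)} .$$
On the event in (a), $S\le CT$ for all $v$. A union bound over $9^{2d}$ pairs of net points proves (b).

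(c) By stationarity, it suffices to treat $Y_+$. Expand $Y_t=WY_{t-1}+e_t$. The cross terms are bounded by (b).

For a unit $v$, the vector $(v^\top e_t)_t$ has covariance at most $I_n$. Lemma A2.1(ii) with $s=3d+u$ and a net bound the centered Gram matrix of the $e_t$ by $C\sqrt{T(d+u)}$.

The centered Gram matrix of the $WY_{t-1}$ is supported on $\mathcal V$. For a unit $v\in\mathcal V$, the covariance of $(v^\top WY_{t-1})_t$ has trace at most $T$ and norm at most $4\tau$. The same argument with $s=3r+u$ gives the bound $C\sqrt{T\tau(r+u)}$. Adding these bounds proves (c). □

### A2.4 Proofs of Lemma 2.1, Lemma 2.2 and Proposition 3.1

*Proof of Lemma 2.1.* The stacked latent vector has the law of $\xi V^{1/2}G/\|G\|_2$, where $V$ is its scatter matrix, $G$ is standard Gaussian and $\xi>0$. It is thus a positive scalar multiple of the Gaussian path $V^{1/2}G$. Neither this multiplication nor the maps $f_j$ change the ranks. □

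*Proof of Lemma 2.2.* By Weyl's inequality, $\mathcal S_\lambda(M+M_1)$ has rank at most $r$. Its difference from $M$ has rank at most $2r$ and spectral norm at most $2\lambda$. Finally, $\mathcal S_\lambda$ is the proximal map of $\lambda\|\cdot\|_*$, so it is 1-Lipschitz in Frobenius norm. □

*Proof of Proposition 3.1.* Choose linear forms of $Z_0$ and $Z_h$ with correlation $\rho=\|W^h\|_2$. By the representation in the proof of Lemma 2.1, both are positive with the Gaussian probability $1/4+\arcsin(\rho)/(2\pi)$. Hence $\alpha(h)\ge\rho/(2\pi)$, and the bound on $\tau$ follows. If $\gamma_1>1$, then $\|W^h\|_2^{1/h}\to0$, so $A$ has spectral radius zero. □

### A2.5 Auxiliary lemmas

**Lemma A2.1** (Ledoux, 2001; Laurent and Massart, 2000). Let $G$ be a centered Gaussian vector with covariance $V$, let $\|V\|_2\le\sigma^2$, and let $s>0$.

(i) If a closed set $\mathcal K$ satisfies $\mathbb P(G\in\mathcal K)\ge1/2$, then $\mathbb P\{\operatorname{dist}(G,\mathcal K)>\sigma\sqrt{2s}\}\le e^{-s}$. In particular, a nonnegative 1-Lipschitz function $\psi$ satisfies $\psi(G)\le\{2\mathbb E\psi(G)^2\}^{1/2}+\sigma\sqrt{2s}$ with probability at least $1-e^{-s}$.

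(ii) With probability at least $1-2e^{-s}$,
$$\big|\|G\|_2^2-\operatorname{tr}V\big|\le2\sigma\sqrt{s\operatorname{tr}V}+2\sigma^2s .$$

**Lemma A2.2** (Chen et al., 2015, Theorem 1). Let $z_1,\dots,z_T$ be jointly Gaussian with standard normal margins, and suppose that their correlation matrix has norm at most $p$. Then, for nonnegative measurable functions $\psi_t$,
$$\mathbb E\prod_t\psi_t(z_t)\le\prod_t\{\mathbb E\psi_t(z_t)^p\}^{1/p}.$$

**Lemma A2.3** (Assouad; see Tsybakov, 2009, Section 2.7). Consider laws indexed by the vertices of an $m$-dimensional cube. Suppose that each neighboring pair has Kullback–Leibler divergence at most $2/25$ in at least one direction. Under the uniform prior, any estimator of the vertex gets at least $m/10$ coordinates wrong with probability at least $1/3$.

*Proof.* By Pinsker's inequality, neighbors are within $1/5$ in total variation. Each coordinate is therefore wrong with probability at least $2/5$. The number of errors lies in $[0,m]$ and has mean at least $2m/5$, which gives the claim. □
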